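\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf Staffing Many Dependent Service Stations\\[3pt] Under a Joint No-wait Constraint}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{\large Abstract}
\end{center}
We study the staffing of $L$ many-server stations when the stationary probability that some station has no free server must be at most $\epsilon$. Jobs arrive in a Poisson stream, and one job may bring arbitrarily dependent tasks to many stations. The stations share a general service-time distribution with finite variance, their loads are of a common order $m\to\infty$, and $\log L=o(m^{1/4})$. We compare this problem with a convex Gaussian program that uses only the pairwise overlaps of the tasks. For every dependence structure, the two optimal costs differ asymptotically by at most an explicit constant in the average safety factor, which is $0.42$ for $\epsilon=0.05$. Our main result is that the difference vanishes if $L\to\infty$, the server costs are comparable, and the correlations between stations stay bounded away from one. The result extends to a fixed finite set of arrival-rate scenarios, provided $1-\epsilon$ is not a sum of scenario probabilities. In particular, if every job sends independent, non-deterministic tasks to all stations, which have equal costs and known load $\lambda$, then the optimal number of servers per station is
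\[
\lambda+\sqrt{\lambda}\left(\sqrt{2g\log L}+\sqrt{1-g}\,\Phi^{-1}(1-\epsilon)\right)+o(\sqrt\lambda),
\]
where $g$ is the Gini index of the service time.

\section{Introduction}

A joint quality-of-service (QoS) constraint asks that, with probability at least $1-\epsilon$, none of $L$ stations would make a customer wait. Zan, Hasenbein and Morton \cite{zan} studied staffing under this constraint and showed that the dependence between stations affects the answer. In their model the stations are $M/M/n$ queues, $L$ is fixed, and the queues are independent once the arrival rates are given. However, the constraint is most natural when one request needs many stations at once, as when a query is sent to every shard of a database. The stations are then dependent even if the rates are known, and $L$ is large. The Erlang-C formula no longer determines the QoS. For general service times there is no such formula even for one station.

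In this paper we show that the problem has a simple asymptotic solution when there are many stations. We allow any dependence among the tasks of a job and any common service-time distribution with finite variance. The loads are of order $m$. The approximating model replaces the queues by a Gaussian vector whose covariances are the mean overlaps of the tasks. Our first contribution is a bound on the error of this model that holds for all dependence structures and all $L$ with $8\log(Lm)\le m$ (Theorem \ref{thm:det}). Our main contribution is that the model is asymptotically optimal, to within $o(\sqrt m)$ servers per station, if $L\to\infty$, $\log L=o(m^{1/4})$, costs are comparable, and no two stations are nearly perfectly correlated (Theorems \ref{thm:uniform} and \ref{thm:main}). This includes the finite-scenario uncertainty of \cite{zan}, under a nondegeneracy condition on $\epsilon$. In symmetric systems it gives the closed-form rule in the abstract (Corollary \ref{cor:gini}). For a fork-join system with exponential service, that rule shows that treating the stations as independent overstates the safety staffing by a factor tending to $\sqrt2$.

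Square-root staffing of one Markovian station rests on Halfin and Whitt \cite{hw}, with optimality results by Borst et al.\ \cite{bmr} and Janssen et al.\ \cite{jlz}. Staffing by a Gaussian approximation of the infinite-server queue is a classical device; see Jennings et al.\ \cite{jmmw}. For one station with a fixed delay target, it is wrong at order $\sqrt m$. For general service times, Reed \cite{reed} obtained the process-level limit as the solution of a convolution equation. The steady state was bounded by Gamarnik and Goldberg \cite{gg}, and its limit was identified under smoothness conditions by Aghajani and Ramanan \cite{ar}. Staffing several pools under uncertain rates is studied by Harrison and Zeevi \cite{hz} and Gurvich et al.\ \cite{glt}.

The closest work on dependent stations concerns fork-join queues. Lu and Pang \cite{lp1,lp2} prove process-level limits for a fixed number of many-server stations with correlated tasks, and the Gaussian covariance structure used here appears in their work. Schol et al.\ \cite{svz} and Meijer et al.\ \cite{meijer} let the number of stations grow when each has a single server. In \cite{meijer} the common arrivals contribute a Gaussian second-order term, as they do in our rule. Wang et al.\ \cite{wang} prove asymptotic independence of single-server queues when each job visits few of them. We know of no earlier steady-state staffing result for dependent stations in which both the number of stations and their sizes grow.

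Summing single-station errors does not appear to give these results. In the fork-join case, at the optimal staffing level, the expected number of full stations is at least $L^{1-g+o(1)}$, although with probability $1-\epsilon$ none is full. We therefore work directly with the maximum over stations. We take this maximum in a finite-system form of Reed's equation, and use stationarity as in Garsia's proof of Hopf's maximal ergodic theorem \cite{garsia}. Applying the equation once gives the error bound. Applying it twice gives asymptotic optimality, because it is unlikely that any one station is near capacity at two given times.

Section \ref{sec:model} describes the system and proves the two comparison theorems. Section \ref{sec:det} treats known arrival rates, and Section \ref{sec:sto} treats random ones.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $N_0,N_1,\ldots$ for independent standard normal variables. For a correlation matrix $R$, we write $\Phi_R(\beta)=\P\{Z_i\le\beta_i\text{ for all }i\}$, where $Z\sim N(0,R)$. A scalar added to a vector is added to every component.

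\section{Model Formulations and Mathematical Background}
\label{sec:model}

\subsection{Stations with Dependent Input}

Jobs are the points $(a,s)$ of a Poisson process $\Pi$ on $\R\times[0,\infty)^L$ with intensity $\mu(da,ds)=da\,\nu(ds)$, where $\nu$ is a finite measure. The job $(a,s)$ arrives at time $a$ and brings a task of length $s_i$ to each station $i$ with $s_i>0$. Station $i$ has $n_i$ servers and unlimited waiting room, and serves tasks in order of arrival. Its arrival rate is $\lambda_i=\nu\{s_i>0\}$.

We assume that the task lengths at every station have the same distribution $H$ on $(0,\infty)$, with mean $1$ and finite variance. Thus each station, viewed alone, is an $M/G/n_i$ queue with load $\lambda_i$. Let $S,S'$ be independent with distribution $H$. The Gini index of $H$ is
\[
g=\tfrac12\E|S-S'|=1-\E\min(S,S').
\]
Throughout, $K\ge1$ is a constant, $L\ge2$, $m\ge1$, and
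\begin{equation}\label{eq:standing}
m\le\lambda_i\le Km\quad\text{for all }i,\qquad 8\log(Lm)\le m .
\end{equation}
Errors are measured by
\[
\delta=\left(\frac{\log^4(Lm)}{m}\right)^{1/6}.
\]

If $n_i>\lambda_i$, let $X_i(t)$ be the stationary number of tasks at station $i$, obtained by starting the station empty in the remote past \cite[Chapter XII]{asmussen}. These processes are jointly stationary, since they are functions of $\Pi$ that commute with time shifts. If $n_i\le\lambda_i$, set $X_i\equiv\infty$. The queue length is $Q_i=(X_i-n_i)^+$. The QoS measure is
\[
P(n)=\P\{X_i(0)<n_i\text{ for all }i\}.
\]
By PASTA, this is the probability that an arriving job finds a free server at every station.

With infinitely many servers, station $i$ would hold
\[
Y_i(t)=\#\{(a,s)\in\Pi: a\le t<a+s_i\}\le X_i(t)
\]
tasks. This variable is Poisson with mean $\lambda_i$. The correlation matrix $R=(r_{ij})$ of $Y(0)$ is given by
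\begin{equation}\label{eq:R}
r_{ij}=\frac{1}{\sqrt{\lambda_i\lambda_j}}\int\min(s_i,s_j)\,\nu(ds).
\end{equation}
For $\gamma\in(0,1]$, we call the system \emph{$\gamma$-separated} if $r_{ij}\le1-\gamma$ for all $i\ne j$.

We say that \emph{tasks are independent} if, given the set of stations that a job visits, its task lengths are independent with distribution $H$. In that case $r_{ij}\le1-g$ for $i\neq j$. Such a system is therefore $g$-separated for every routing pattern, unless $H$ is deterministic. The model of \cite{zan} is the case in which $H$ is exponential and each job visits one station.

The safety factors of a staffing vector $n$ are
\[
\beta_i=\beta_i(n)=\frac{n_i-\lambda_i}{\sqrt{\lambda_i}} .
\]

\subsection{Comparison with the Gaussian Model}

We begin with the known results that we need. The first collects standard facts about Gaussian vectors \cite{at,blm,prekopa,slepian}.

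\begin{theorem}\label{thm:gauss}
Let $U,U'$ be Gaussian vectors in $\R^L$, and let $R,R'$ be correlation matrices.
\begin{enumerate}
\item[(a)] \emph{(Poincar\'e)} If $\Var U_i\le1$ for all $i$, then $\Var\max_iU_i\le1$.
\item[(b)] \emph{(Isoperimetry)} If $\Phi_R(\beta)\ge\Phi(z)$ and $t\ge0$, then $\Phi_R(\beta+t)\ge\Phi(z+t)$.
\item[(c)] \emph{(Slepian)} If $R\le R'$ entrywise, then $\Phi_R\le\Phi_{R'}$.
\item[(d)] \emph{(Sudakov--Fernique)} If $\E U=\E U'$ and $\Var(U_i-U_j)\le\Var(U'_i-U'_j)$ for all $i,j$, then $\E\max_iU_i\le\E\max_iU'_i$.
\item[(e)] \emph{(Pr\'ekopa)} The function $\Phi_R$ is log-concave.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gg}
\emph{(Gamarnik and Goldberg \cite{gg})}
Let $Q$ be the stationary queue length of an $M/G/n$ queue with arrival rate $\lambda<n$ and service distribution $H$. Let $A$ be a Poisson process of rate $\lambda$, and let $D_1,\ldots,D_n$ be equilibrium renewal processes with interrenewal distribution $H$, all independent. Then, for $y>0$,
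\[
\P\{Q>y\}\le\P\Big\{\sup_{t\ge0}\Big(A(t)-\sum_{j=1}^nD_j(t)\Big)>y\Big\}.
\]
\end{theorem}

Define the scaled processes
\[
x_i(t)=\frac{X_i(t)-n_i}{\sqrt{\lambda_i}},\qquad
\zeta_i(t)=\frac{Y_i(t)-n_i}{\sqrt{\lambda_i}},\qquad
x=\max_ix_i,\qquad \zeta=\max_i\zeta_i .
\]
Inside a probability or an expectation, a process written without its argument is evaluated at time $0$. Thus $\zeta\le x$ and $P(n)=\P\{x<0\}$.

For a nonnegative stationary process $w$, let
\[
Tw(t)=\int w(t-\tau)\,dH(\tau),\qquad\text{so that}\qquad \E Tw=\E w .
\]
In Reed's limit equation, $X_i-Y_i$ equals $TQ_i$. We record the largest excess in the finite system as
\[
\xi(t)=\max_i\frac{\big(X_i(t)-Y_i(t)-TQ_i(t)\big)^+}{\sqrt{\lambda_i}} .
\]
When all stations are stable, this definition gives, at all times,
\begin{equation}\label{eq:reed}
x_i\le\zeta_i+\xi+Tx_i^+\qquad\text{for every }i .
\end{equation}
Finally, for $\tau\ge0$ let
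\[
J(\tau)=\max_i\frac{\zeta_i(0)+\zeta_i(-\tau)}2 .
\]
Let $M_\tau$ be the maximum of a Gaussian vector with the same means and covariances as the $L$ variables in this maximum, and put $M=M_0$. Then $J(0)=\zeta(0)$ and $\P\{M\le t\}=\Phi_R(\beta+t)$.

The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:clt}
For every $\tau\ge0$ and every $1$-Lipschitz function $\chi$,
\[
|\E\chi(J(\tau))-\E\chi(M_\tau)|\le10\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
If $\min_i\beta_i\ge\sqrt K\delta$, then $\E x^+<\infty$ and $\E\xi\le C_0\delta$, where $C_0$ depends only on $H$ and $K$.
\end{lemma}

\begin{lemma}\label{lem:two}
For $\tau>0$ there is an $\alpha(\tau)\in(0,1)$, which is monotone in $\tau$ and otherwise depends only on $H$ and $\gamma$, such that every $\gamma$-separated system satisfies
\[
\E M_\tau\le\alpha(\tau)\,\E M-(1-\alpha(\tau))\min_i\beta_i .
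\]
\end{lemma}

Our first comparison places no condition on the dependence. For $\epsilon\in(0,1)$ put
\[
z_\epsilon=\Phi^{-1}(1-\epsilon),\qquad
h_\epsilon=\frac{\E(N_0-z_\epsilon)^+}{\epsilon}=\frac{\phi(z_\epsilon)}{\epsilon}-z_\epsilon>0 .
\]
For example, $h_{0.05}<0.42$.

\begin{theorem}\label{thm:universal}
There is a constant $C$, depending only on $H$, $K$ and $\epsilon$, such that for every $n\in\mathbb Z_+^L$:
\begin{enumerate}
\item[(i)] if $\Phi_R(\beta-h_\epsilon-C\delta)\ge1-\epsilon$, then $P(n)\ge1-\epsilon$;
\item[(ii)] if $P(n)\ge1-\epsilon$, then $\Phi_R\big(\beta+C(\delta+\sqrt\delta)\big)\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $C\ge\max\{\sqrt K,(10+C_0)/\epsilon\}$ and let $h=h_\epsilon+C\delta$. The hypothesis implies $\beta_i\ge z_\epsilon+h\ge\sqrt K\delta$ for each $i$, so Lemma \ref{lem:noise} applies. Let $B=\{x(0)\ge0\}$. Maximizing over $i$ in \eqref{eq:reed} gives $x\le\zeta+\xi+Tx^+$. Hence
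\[
\E x^+=\E[x;B]\le\E[\zeta+\xi;B]+\E Tx^+ .
\]
Since $\E Tx^+=\E x^+<\infty$, we get $\E[\zeta+\xi;B]\ge0$. Therefore
\[
h\,\P\{B\}\le\E(\zeta+h)^++\E\xi\le\E(M+h)^++(10+C_0)\delta .
\]
By Theorem \ref{thm:gauss}(b), $\P\{M+h>t\}\le1-\Phi(z_\epsilon+t)$ for $t\ge0$. Integrating gives $\E(M+h)^+\le\epsilon h_\epsilon$. Thus $h\P\{B\}\le\epsilon h$, as required.

(ii) Choose $t$ with $\P\{M\le t\}=1-\epsilon$. We must bound $t$, and may assume $t>0$. For $0\le u\le t$ we have $\P\{\zeta\le u\}\ge P(n)\ge\Phi(z_\epsilon)$. On the other hand, Theorem \ref{thm:gauss}(b) gives $\P\{M\le u\}\le\Phi(z_\epsilon-t+u)$. Apply Lemma \ref{lem:clt} with $\chi(y)=\int_0^t\one\{y\le u\}\,du$ to obtain
\[
10\delta\ge\int_0^t\big[\Phi(z_\epsilon)-\Phi(z_\epsilon-u)\big]du\ge c\min(t,t^2),
\]
where $c>0$ depends only on $\epsilon$. So $t\le C(\delta+\sqrt\delta)$ for $C$ large enough.
\end{proof}

The main result of this section removes the term $h_\epsilon$. It is uniform in the number of stations and in the dependence structure.

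\begin{theorem}\label{thm:uniform}
Let $\eta\in(0,1)$. Every system and every $n\in\mathbb Z_+^L$ satisfy
\begin{equation}\label{eq:upper}
P(n)\le\Phi_R(\beta+\eta)+10\delta/\eta .
\end{equation}
Moreover, there are $b<\infty$ and $\delta_0>0$, depending only on $H$, $K$, $\gamma$ and $\eta$, such that every $\gamma$-separated system with $\delta\le\delta_0$ and $\min_i\beta_i\ge b$ satisfies
\begin{equation}\label{eq:lower}
P(n)\ge\Phi_R(\beta-\eta)-\eta .
\end{equation}
\end{theorem}

\begin{proof}
We have $P(n)\le\P\{\zeta\le0\}$. Applying Lemma \ref{lem:clt} to a function that decreases linearly on $[0,\eta]$ and is constant elsewhere gives \eqref{eq:upper}. In the same way,
\begin{equation}\label{eq:ramp}
\P\{\zeta\le-\eta/2\}\ge\Phi_R(\beta-\eta)-20\delta/\eta .
\end{equation}

For \eqref{eq:lower}, take $\delta_0\le\eta^2/40$ and $b\ge\sqrt K$, so that Lemma \ref{lem:noise} applies. By \eqref{eq:ramp}, it is enough to prove
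\begin{equation}\label{eq:goal}
\P\{\zeta\le-\eta/2,\ x\ge0\}\le\eta/2 .
\end{equation}
We may assume $\Phi_R(\beta-\eta)>\eta$. Then $\P\{M\le0\}>\eta$, and Chebyshev's inequality with Theorem \ref{thm:gauss}(a) gives $\E M\le\eta^{-1/2}$.

\emph{Step 1: apply \eqref{eq:reed} twice.} Fix $k>0$ and let $w=(x-k)^+$. Since $x_i^+\le k+w$, inequality \eqref{eq:reed} at time $-\tau$ gives
\[
x_i^+(-\tau)\le(\zeta_i(-\tau)+k)^++\xi(-\tau)+Tw(-\tau).
\]
Also, for every $i$,
\begin{align*}
\zeta_i(0)+(\zeta_i(-\tau)+k)^+&\le\max\{\zeta(0),\,2J(\tau)+k\}\\
&\le\max\{\zeta(0),-1\}+(2J(\tau)+k+1)^+ .
\end{align*}
Substitute these two bounds into \eqref{eq:reed} at time $0$ and maximize over $i$. At time $0$ this yields
\begin{equation}\label{eq:twostep}
x\le\max\{\zeta,-1\}+T^2w+\Xi,
\end{equation}
where
\[
\Xi=\xi(0)+T\xi(0)+\int(2J(\tau)+k+1)^+\,dH(\tau)\ge0 .
\]

\emph{Step 2: use stationarity to control $T^2w$.} Let $B=\{x(0)\ge k\}$. Off $B$ we have $w(0)=0$. On $B$, inequality \eqref{eq:twostep} gives $w\le\zeta^+-k+T^2w+\Xi$ at time $0$. Since $\E T^2w=\E w<\infty$,
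\[
0\le\E[T^2w;B^c]=\E[w-T^2w;B]\le\E[\zeta^+-k;B]+\E\Xi .
\]
This has two consequences:
\[
\P\{B\}\le\frac{\E\zeta^++\E\Xi}{k},\qquad
\E[T^2w;B^c]\le\E(\zeta-k)^++\E\Xi .
\]
On the event in \eqref{eq:goal}, inequality \eqref{eq:twostep} forces $T^2w(0)+\Xi\ge\eta/2$. Markov's inequality on $B^c$ therefore gives
\begin{equation}\label{eq:master}
\P\{\zeta\le-\eta/2,\ x\ge0\}\le\frac{\E\zeta^++\E\Xi}{k}+\frac2\eta\Big(\E(\zeta-k)^++2\E\Xi\Big).
\end{equation}

\emph{Step 3: choose the constants.} Let $\psi(y)=(y+\sqrt{1+y^2})/2$. This function is increasing and tends to $0$ at $-\infty$. If $\Var V\le1$, then $\E V^+=(\E V+\E|V|)/2\le\psi(\E V)$. Lemma \ref{lem:clt} thus gives
\[
\E\zeta^+\le\psi(\eta^{-1/2})+10\delta,\qquad
\E(\zeta-k)^+\le\psi(\eta^{-1/2}-k)+10\delta .
\]
Lemmas \ref{lem:clt}, \ref{lem:noise} and \ref{lem:two} together give
\[
\E\Xi\le(2C_0+20)\delta+2\int\psi\Big(\eta^{-1/2}+\frac{k+1}2-(1-\alpha(\tau))b\Big)dH(\tau).
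\]
First choose $k$ so that $\psi(\eta^{-1/2})/k+2\psi(\eta^{-1/2}-k)/\eta\le\eta/4$. Since $H$ has no mass at $0$, the last integral tends to $0$ as $b\to\infty$, by dominated convergence. For $b$ large and $\delta_0$ small, the remaining terms in \eqref{eq:master} therefore total at most $\eta/4$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Model Formulation}

A server at station $i$ costs $c_i>0$. As in \cite{zan}, we call the exact model $F$ and the approximating model $G$:
\begin{align}
v^F&=\min_{n\in\mathbb Z_+^L}\ \sum_ic_in_i\qquad\text{s.t. }P(n)\ge1-\epsilon,\label{eq:F}\\
v^G&=\min_{n\in\R^L}\ \sum_ic_in_i\qquad\text{s.t. }\Phi_R(\beta(n))\ge1-\epsilon.\label{eq:G}
\end{align}
The feasible set of $G$ is nonempty and closed, and its points satisfy $\beta_i\ge z_\epsilon$. So the minimum is attained. By Theorem \ref{thm:gauss}(e), $G$ is a convex program. Given the loads, it depends on the service times and the routing only through the matrix \eqref{eq:R}.

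\section{Deterministic Arrival-rate Problems}
\label{sec:det}

In this section the rates are known. We bound the error of model $G$ for every $L$ allowed by \eqref{eq:standing}, and deduce the leading term of the safety staffing. Asymptotic optimality at order $\sqrt m$ is the one-scenario case of Theorem \ref{thm:main}.

\subsection{Arbitrary Dependence}

\begin{theorem}\label{thm:det}
There is a constant $C$, depending only on $H$, $K$ and $\epsilon$, such that for all positive costs and all systems satisfying \eqref{eq:standing},
\[
-C(\delta+\sqrt\delta)\le\frac{v^F-v^G}{\sum_ic_i\sqrt{\lambda_i}}\le h_\epsilon+C\delta .
\]
\end{theorem}

\begin{proof}
Take an optimal solution of $G$, add $(h_\epsilon+C\delta)\sqrt{\lambda_i}$ to component $i$, and round up. By Theorem \ref{thm:universal}(i), the result is feasible for $F$. Rounding adds at most $m^{-1/2}\le\delta$ to each safety factor, which is absorbed by increasing $C$. Conversely, take an optimal solution of $F$ and add $C(\delta+\sqrt\delta)\sqrt{\lambda_i}$ to component $i$. By Theorem \ref{thm:universal}(ii), the result is feasible for $G$.
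\end{proof}

\subsection{Independent Tasks}

Suppose that all off-diagonal entries of $R$ equal $r\in[0,1]$. We can then write $Z_i=\sqrt rN_0+\sqrt{1-r}N_i$. As $L\to\infty$, the difference $\max_{1\le i\le L}N_i-\sqrt{2\log L}$ tends to $0$ in probability. Hence, uniformly in $r$,
\begin{equation}\label{eq:equi}
\max_iZ_i=\sqrt{2(1-r)\log L}+\sqrt r\,N_0+o_{\P}(1).
\end{equation}

\begin{corollary}\label{cor:first}
Let tasks be independent, with $\lambda_i=m$ and $c_i=1$ for all $i$. Suppose $m,L\to\infty$ with $\log L=o(m)$. For every routing pattern, the optimal average safety factor $\bar\beta=(v^F/L-m)/\sqrt m$ satisfies
\[
\sqrt g-o(1)\le\frac{\bar\beta}{\sqrt{2\log L}}\le1+o(1).
\]
The lower bound is attained if every job visits all stations. The upper bound is attained if every job visits one station.
\end{corollary}

\begin{proof}
Here $\delta^3=\log^2(Lm)/\sqrt m=o((\log L)^{3/2})$. By Theorem \ref{thm:det}, we may therefore replace $v^F$ by $v^G$. Since $0\le r_{ij}\le1-g$, Theorem \ref{thm:gauss}(c) places $v^G$ between its values for the constant correlations $r=1-g$ and $r=0$. These are the two routing patterns in the statement. In both, $G$ is convex and symmetric, so it has an optimal solution with equal components. The common safety factor is the $(1-\epsilon)$-quantile of $\max_iZ_i$, and \eqref{eq:equi} completes the proof.
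\end{proof}

The following example shows how wide a job must be before dependence changes the leading term.

\begin{example}
In Corollary \ref{cor:first}, let $g>0$ and split the stations into clusters of equal size $L^{a+o(1)}$, where $a\in[0,1]$. Each job visits all stations of one cluster. Then
\[
\frac{\bar\beta}{\sqrt{2\log L}}\to
\begin{cases}
1,& a\le g,\\
\sqrt{ag}+\sqrt{(1-a)(1-g)},& a\ge g.
\end{cases}
\]
Thus the critical cluster size is $L^g$, which is $\sqrt L$ for exponential service.

To see this, note that $G$ again has an optimal solution with equal components. We can write $Z_i=\sqrt{1-g}\,N'_{c(i)}+\sqrt g\,N_i$, with one further independent standard normal $N'_c$ for each cluster $c$. This is the two-level model of Derrida \cite{derrida}. Union bounds show that, with probability tending to one, all $i$ satisfy
\[
(N'_{c(i)})^2\le(2(1-a)+o(1))\log L,\qquad (N'_{c(i)})^2+N_i^2\le(2+o(1))\log L .
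\]
Maximizing $Z_i$ under these constraints gives the upper bound. For $a\ge g$, the bound is attained by taking the cluster with the largest $N'_c$ and then its station with the largest $N_i$. For $a<g$, merge clusters into groups of size $L^{g+o(1)}$, discarding any incomplete group. By Theorem \ref{thm:gauss}(c) this stochastically decreases the maximum, and the case $a=g$ gives the lower bound $1$. \qed
\end{example}

\section{Stochastic Arrival-rate Problems}
\label{sec:sto}

We now let the arrival rates be uncertain. Following \cite{zan}, a scenario $\omega$ is drawn from a finite set $\Omega$, with probability $p^\omega>0$, after $n$ has been chosen. In scenario $\omega$ the job measure is $\nu^\omega$. It determines the loads $\Lambda_i^\omega$, the matrix $R^\omega$, the safety factors $\beta^\omega(n)$ and the no-wait probability $P^\omega(n)$. Put $q^\omega(n)=\Phi_{R^\omega}(\beta^\omega(n))$. The constraints in \eqref{eq:F} and \eqref{eq:G} become
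\[
P_F(n):=\sum_\omega p^\omega P^\omega(n)\ge1-\epsilon,\qquad
P_G(n):=\sum_\omega p^\omega q^\omega(n)\ge1-\epsilon,
\]
and we keep the notation $v^F$ and $v^G$. Model $G$ still has an optimal solution. It need not be convex, but it becomes so once a target for each $q^\omega$ is fixed.

\subsection{General Systems}

Consider a sequence of systems indexed by $m\to\infty$. The quantities $H$, $K$, $\gamma$, $\epsilon$, $\Omega$ and $(p^\omega)$ are fixed. The number of stations, the costs and the measures $\nu^\omega$ may depend on $m$.

\begin{theorem}\label{thm:main}
Assume that:
\begin{enumerate}
\item[(i)] $L\to\infty$ and $\log L=o(m^{1/4})$;
\item[(ii)] $m\le\Lambda_i^\omega\le Km$ and $1\le c_i\le K$ for all $i$ and $\omega$;
\item[(iii)] the system is $\gamma$-separated in every scenario;
\item[(iv)] $1-\epsilon\ne\sum_{\omega\in\Omega'}p^\omega$ for every $\Omega'\subseteq\Omega$.
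\end{enumerate}
Then
\[
v^F-v^G=o(L\sqrt m).
\]
Moreover, an optimal solution of $G$ can be made feasible for $F$ by adding $o(L\sqrt m)$ servers in total.
\end{theorem}

Condition (iv) holds automatically when the rates are known. It is the analogue of the condition placed on $\epsilon$ in the single-station theorem of \cite{zan}.

\begin{proof}
By (i), $\delta\to0$ and \eqref{eq:standing} holds for large $m$. Let $\sigma=\sqrt{Km}$. Adding $t\sigma$ servers to a station raises its safety factor by between $t$ and $t\sqrt K$ in every scenario.

We first show that there is a $c\in(0,1)$, independent of $m$, such that for all $\eta\in(0,1)$ and $n\in\R^L$,
\begin{equation}\label{eq:slope}
P_G(n)\ge1-\epsilon-c\eta\quad\Longrightarrow\quad P_G(n+\eta\sigma)\ge1-\epsilon+c\eta .
\end{equation}
Let $d>0$ be the distance from $1-\epsilon$ to the nearest sum in (iv), and take $c\le d/2$. If $P_G(n)\ge1-\epsilon+d/2$, there is nothing to prove. Otherwise $|P_G(n)-(1-\epsilon)|\le d/2$. Some $q^\omega(n)$ must then lie in $[d/4,1-d/4]$, since otherwise $P_G(n)$ would be within $d/4$ of a sum in (iv). By Theorem \ref{thm:gauss}(b), this $q^\omega$ increases by at least $c'\eta$, where $c'>0$ depends only on $d$. So \eqref{eq:slope} holds if also $c\le c'\min_\omega p^\omega/2$.

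Fix $\eta\in(0,1)$, and let $n$ be optimal for $F$. By \eqref{eq:upper}, $P_G(n+\eta\sigma)\ge1-\epsilon-o(1)$. By \eqref{eq:slope}, $n+2\eta\sigma$ is feasible for $G$ when $m$ is large. Hence
\begin{equation}\label{eq:one}
v^G\le v^F+2\eta\sigma KL .
\end{equation}

Now let $n$ be optimal for $G$, and put
\[
b_m=(\log L)^{1/4},\qquad I^\omega=\{i:\beta_i^\omega(n)<b_m\}.
\]
Call $\omega$ \emph{lost} if $\min_i\beta_i^\omega(n)<-b_m$ or $|I^\omega|>\sqrt L$. In the first case, $q^\omega(n+\eta\sigma)\le\Phi(\sqrt K-b_m)$. In the second case, (iii) and Theorem \ref{thm:gauss}(c) give
\[
q^\omega(n+\eta\sigma)\le\P\Big\{\sqrt{1-\gamma}\,N_0+\sqrt\gamma\max_{1\le i\le\sqrt L}N_i\le b_m+\sqrt K\Big\}.
\]
Both bounds tend to $0$.

Let $I$ be the union of the sets $I^\omega$ over the scenarios that are not lost, so that $|I|\le|\Omega|\sqrt L$. Define
\[
\hat n_i=\big\lceil n_i+2\eta\sigma+2b_m\sigma\one\{i\in I\}\big\rceil .
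\]
These integers are positive for large $m$, because $q^\omega(n)\ge1-\epsilon$ for some $\omega$. If $\omega$ is not lost, then $\min_i\beta_i^\omega(\hat n)\ge b_m\to\infty$. Theorem \ref{thm:uniform}, applied with $c\eta$ in place of $\eta$, gives for large $m$
\[
P^\omega(\hat n)\ge q^\omega(n+\eta\sigma)-c\eta .
\]
The same inequality holds for lost scenarios, since its right-hand side is eventually negative. Averaging over $\omega$ and using \eqref{eq:slope}, we obtain $P_F(\hat n)\ge1-\epsilon$. Thus $\hat n$ is feasible for $F$, and
\begin{equation}\label{eq:other}
v^F-v^G\le K\sum_i(\hat n_i-n_i)\le K\Big((2\eta\sigma+1)L+2b_m\sigma|\Omega|\sqrt L\Big).
\end{equation}
Since $\eta$ is arbitrary, \eqref{eq:one} and \eqref{eq:other} prove both assertions.
\end{proof}

Condition (iii) cannot simply be dropped. Suppose every job brings the same exponential task to all stations, and the rate is known. The system then consists of copies of one $M/M/n$ queue. Its optimal safety factor tends to the Halfin--Whitt value, which is strictly larger than the value $z_\epsilon$ given by $G$.

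\subsection{Symmetric Systems}

When the stations are alike, the key scenario of \cite{zan} gives a closed form. Let every station have load $\Lambda^\omega=m\Lambda_0^\omega$ in scenario $\omega$, where the numbers $\Lambda_0^\omega\ge1$ are fixed and distinct. Assume there is a scenario $\omega^{key}$ for which
\begin{equation}\label{eq:key}
q:=\frac{1}{p^{\omega^{key}}}\Big(1-\epsilon-\sum_{\omega:\ \Lambda_0^\omega<\Lambda_0^{\omega^{key}}}p^\omega\Big)\in(0,1),
\end{equation}
and write $\Lambda^*=\Lambda^{\omega^{key}}$. With a single scenario, $q=1-\epsilon$.

\begin{corollary}\label{cor:gini}
Assume \eqref{eq:key} and $c_i=1$. Suppose that in every scenario $r_{ij}=r\le1-\gamma$ for all $i\neq j$, where $r$ may depend on $m$. If $L\to\infty$ and $\log L=o(m^{1/4})$, then
\[
\frac{v^F}{L}=\Lambda^*+\sqrt{\Lambda^*}\Big(\sqrt{2(1-r)\log L}+\sqrt r\,\Phi^{-1}(q)\Big)+o(\sqrt m).
\]
Equal staffing of all stations attains this value.
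\end{corollary}

\begin{proof}
Let $n(y)$ be the vector whose components all equal
\[
\Lambda^*+\sqrt{\Lambda^*}\Big(\sqrt{2(1-r)\log L}+\sqrt r\,\Phi^{-1}(q)+y\Big).
\]
Fix $y$. If $\Lambda^\omega<\Lambda^*$, the safety factor is of order $\sqrt m$, so $q^\omega(n(y))\to1$. If $\Lambda^\omega>\Lambda^*$, the safety factor tends to $-\infty$, so $q^\omega(n(y))\to0$. Applying \eqref{eq:equi} in the key scenario, we find that for every $y>0$,
\begin{equation}\label{eq:cross}
\limsup_mP_G(n(-y))<1-\epsilon<\liminf_mP_G(n(y)).
\end{equation}

In the scenarios with $\Lambda^\omega\le\Lambda^*$, the safety factors tend to infinity. So \eqref{eq:lower} gives $P_F(\lceil n(2y)\rceil)\ge P_G(n(y))-o(1)$. By \eqref{eq:cross}, $\lceil n(2y)\rceil$ is feasible for large $m$.

Conversely, let $n$ cost at most as much as $n(-2y)$. Since $\Phi_R$ is symmetric and log-concave, replacing the components of its argument by their average cannot decrease it. So \eqref{eq:upper}, with a small fixed $\eta$, gives $P_F(n)\le P_G(n(-y))+o(1)$. By \eqref{eq:cross}, $n$ is infeasible for large $m$. As $y>0$ is arbitrary, the result follows.
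\end{proof}

\begin{example}
Let tasks be independent and let $g>0$. If every job visits all stations, then $r=1-g$, and with known rates we obtain the rule in the abstract. For exponential service $g=1/2$, and the optimal safety factor is
\[
\sqrt{\log L}+\frac{\Phi^{-1}(q)}{\sqrt2}+o(1).
\]
For independent stations $r=0$, and it is $\sqrt{2\log L}+o(1)$. If each job visits $k$ stations chosen uniformly at random, the corollary applies with $r=(1-g)(k-1)/(L-1)$. \qed
\end{example}

We have not obtained a rate of convergence in Theorem \ref{thm:main}, and we do not claim that the exponent $1/4$ is best possible. The closed forms also use \eqref{eq:equi}, which converges slowly, so for moderate $L$ it is better to solve $G$ itself.

\section*{Appendices}

We use the abbreviations $\ell=\log(Lm)$ and $\kappa=(\ell/m)^{1/3}$. Then
\[
\ell=\kappa^3m,\qquad\delta=\kappa^2\sqrt m,\qquad\kappa\le\tfrac12 .
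\]
Since $m\ge1$ and $m\ge8\log(2m)$, we also have $m>33$ and $\ell>4$.

\begin{proof}[Proof of Lemma \ref{lem:clt}]
We use the smooth-maximum form of Lindeberg's method \cite{chatterjee,cck}. Let
\[
f_i(a,s)=\frac{\one\{a\le0<a+s_i\}+\one\{a\le-\tau<a+s_i\}}{2\sqrt{\lambda_i}},\qquad f=(f_1,\ldots,f_L).
\]
Then $|f_i|\le m^{-1/2}$ and $\int f_i^2\,d\mu\le1$, and $f$ vanishes outside a set of finite measure. With $V=\int f\,d(\Pi-\mu)$, we have $J(\tau)=\max_i(V_i-\beta_i)$.

Put $\theta=\ell/\delta=\kappa\sqrt m$, and for $y\in\R^L$ define
\[
\Gamma(y)=\frac1\theta\log\sum_ie^{\theta(y_i-\beta_i)},\qquad\pi_i(y)=\partial_i\Gamma(y).
\]
The numbers $\pi_i(y)$ form a probability vector, and $0\le\Gamma(y)-\max_i(y_i-\beta_i)\le\delta$. Let $\tilde\chi(t)=\E\chi(t+\delta N_0)$. Then $|\tilde\chi-\chi|\le\delta$. The first three derivatives of $\tilde\chi$ are bounded by $1$, $\delta^{-1}\le\theta$ and $\delta^{-2}\le\theta^2$. The function $\Psi=\tilde\chi\circ\Gamma$ differs from $\chi(\max_i(y_i-\beta_i))$ by at most $2\delta$.

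The first three derivatives of $\Gamma$ in a direction $v$ are the mean of $v$ under $\pi$, $\theta$ times its variance, and $\theta^2$ times its third central moment. The chain rule and H\"older's inequality give
\[
|\partial_v^3\Psi(y)|\le(1+3+8)\,\theta^2\sum_i\pi_i(y)|v_i|^3 .
\]
If $\max_i|v_i|\le m^{-1/2}$ and $0\le t\le1$, then $\pi_i(y+tv)\le e^{2\kappa}\pi_i(y)\le e\,\pi_i(y)$. For such $v$, the Taylor remainder
\[
\rho(y,v)=\Psi(y+v)-\Psi(y)-\partial_v\Psi(y)-\tfrac12\partial_v^2\Psi(y)
\]
therefore satisfies $|\rho(y,v)|\le2e\,\theta^2\sum_i\pi_i(y)|v_i|^3$.

For $u\in[0,1]$, let $V^{(u)}$ be defined as $V$ is, but with intensity $u\mu$. Let $Z'$ be an independent centered Gaussian vector with covariance $\int ff^{\mathsf T}d\mu$, and set $U_u=V^{(u)}+\sqrt{1-u}\,Z'$. The generators of the compensated compound Poisson process and of Brownian motion give
\[
\frac{d}{du}\E\Psi(U_u)=\E\int\rho(U_u,f)\,d\mu .
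\]
Since $\int|f_i|^3d\mu\le m^{-1/2}$ and $\sum_i\pi_i=1$, this derivative is at most $2e\,\theta^2m^{-1/2}=2e\delta$ in absolute value. The total error is thus at most $(4+2e)\delta\le10\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
The hypothesis implies $n_i\ge(1+\kappa^2)\lambda_i$ for every $i$. The constants $C_1$ and $C_2$ below depend only on $H$ and $K$.

\emph{Step 1: a crude bound on the longest queue.} We show that
\begin{equation}\label{eq:crude}
\E\max_iQ_i\le C_2\kappa m .
\end{equation}
Fix a station and drop its index. The processes in Theorem \ref{thm:gg} satisfy
\[
\E D_j(t)=t,\qquad\Var D_j(t)=t-t^2+2\int_0^t\sum_{k\ge1}H^{*k}(u)\,du .
\]
Lorden's inequality, $\sum_{k\ge1}H^{*k}(u)\le u+\E S^2-1$ (see \cite[Chapter V]{asmussen}), gives $\Var D_j(t)\le2t\,\E S^2$. The bound in Theorem \ref{thm:gg} only increases if we keep just $n'=\lceil(1+\kappa^2)\lambda\rceil\le2\lambda$ of the renewal processes.

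Let $z\ge1$ and $h=2z\kappa m/\lambda$. Suppose that the supremum in Theorem \ref{thm:gg} exceeds $4z\kappa m$. By monotonicity of $A$ and the $D_j$, there is a $t\in\{h,2h,\ldots\}$ with $A(t)-\sum_{j\le n'}D_j(t-h)>4z\kappa m$. For this $t$,
\begin{equation}\label{eq:dev}
[A(t)-\lambda t]+\sum_{j\le n'}[t-h-D_j(t-h)]>4z\kappa m+\kappa^2\lambda t-(1+\kappa^2)\lambda h\ge y,
\end{equation}
where $y=\kappa m(z+\kappa t)$.

The left-hand side of \eqref{eq:dev} is a sum of independent centered terms with total variance at most $C_1mt$, for some $C_1\ge1$. The renewal terms are at most $1+t$, and the Poisson term is a limit of sums of terms with the same bound. Bennett's inequality \cite{blm}, together with $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$, bounds the probability that this sum exceeds $y$ by
\begin{align*}
\exp\Big\{-\frac{y}{2(1+t)}\log\Big(1+\frac{(1+t)y}{C_1mt}\Big)\Big\}
&\le\exp\Big\{-\frac{\kappa^2m}{2}\log\Big(1+\frac{\kappa(z+\kappa t)}{C_1}\Big)\Big\}\\
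&\le\Big(\frac{C_1}{z+\kappa t}\Big)^{\ell/2}.
\end{align*}
The last step uses $\log(1+\kappa u)\ge\kappa\log(1+u)$ and $\kappa^3m=\ell$.

For $t=kh$ we have $\kappa t\ge2kz\kappa^2/K$. Since $\ell>4$,
\[
\sum_{k\ge1}(1+2k\kappa^2/K)^{-\ell/2}\le\frac{K}{2\kappa^2}\le Km .
\]
Summing over $k$ and over the stations, and using $Lm=e^\ell$, we obtain
\[
\P\Big\{\max_iQ_i>4z\kappa m\Big\}\le K\Big(\frac{e^2C_1}{z}\Big)^{\ell/2}\le K\Big(\frac{e^2C_1}{z}\Big)^2\qquad\text{for }z\ge e^2C_1 .
\]
Integrating over $z$ proves \eqref{eq:crude}. In particular, $\E x^+<\infty$.

\emph{Step 2: the error in Reed's equation.} Again fix a station. Number the tasks that arrive by time $0$ as $j=\ldots,-1,0$. Let task $j$ have arrival time $a_j$, length $S_j$ and waiting time $W_j$. Then
\[
X(0)-Y(0)=\sum_jI_j,\qquad I_j=\one\{a_j+S_j\le0<a_j+W_j+S_j\}.
\]
Let $\mathcal F_j$ be generated by all arrival times at this station and by the lengths $S_k$ with $k<j$. Service is in order of arrival, so $W_j$ is $\mathcal F_j$-measurable, while $S_j$ is independent of $\mathcal F_j$. Hence
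\[
p_j:=\E[I_j\mid\mathcal F_j]=\int\one\{a_j\le-\tau<a_j+W_j\}\,dH(\tau).
\]
The indicator says that task $j$ is waiting at time $-\tau$. Therefore $\sum_jp_j=TQ(0)$, which is almost surely finite by Step 1.

We have $\E[\exp\{\kappa I_j-(e^\kappa-1)p_j\}\mid\mathcal F_j]\le1$ and $e^\kappa-1\le\kappa+\kappa^2$. Take the product over $-k\le j\le0$, condition successively, and let $k\to\infty$ using Fatou's lemma. Restoring the station index, we get
\[
\E\exp\big\{\kappa\big(X_i-Y_i-(1+\kappa)TQ_i\big)\big\}\le1 .
\]
Summing over $i$ and applying Jensen's inequality gives
\[
\E\max_i\big(X_i-Y_i-(1+\kappa)TQ_i\big)^+\le\frac{\log(1+L)}{\kappa}\le\kappa^2m .
\]
By stationarity and \eqref{eq:crude}, $\E\max_iTQ_i\le\E\max_iQ_i\le C_2\kappa m$. Combining these bounds,
\[
\E\xi\le\frac{(1+C_2)\kappa^2m}{\sqrt m}=(1+C_2)\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
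Choose $t_0>0$ with $\E(S-t_0)^+\le\gamma/2$, and put
\[
k=\lceil t_0/\tau\rceil,\qquad\alpha=\alpha(\tau)=\Big(1-\frac1{4k^2}\Big)^{1/2}.
\]
Fix $i\ne j$ and let $V(t)=\zeta_i(t)-\zeta_j(t)$. This process is stationary, with variance $v=2(1-r_{ij})\ge2\gamma$.

The variables $Y_i(t)$ and $Y_j(t')$ count points of the same Poisson process, so their covariance is nonnegative. Also, $\Cov(\zeta_i(0),\zeta_i(t))=\E(S-t)^+$ for $t\ge0$. Therefore
\[
\Cov(V(0),V(k\tau))\le2\E(S-k\tau)^+\le\gamma,
\]
and so $\Var(V(k\tau)-V(0))\ge2v-2\gamma\ge v$. By stationarity and the triangle inequality in $L^2$, it follows that $\Var(V(0)-V(-\tau))\ge v/k^2$. The parallelogram identity now gives
\[
\Var\frac{V(0)+V(-\tau)}2=v-\frac14\Var\big(V(0)-V(-\tau)\big)\le\alpha^2v .
\]

Thus the Gaussian vector defining $M_\tau$ has the same means as $\alpha Z-\beta$, where $Z\sim N(0,R)$, and its increments have no larger variances. By Theorem \ref{thm:gauss}(d),
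\[
\E M_\tau\le\E\max_i\big(\alpha(Z_i-\beta_i)-(1-\alpha)\beta_i\big)\le\alpha\,\E M-(1-\alpha)\min_i\beta_i .\qedhere
\]
\end{proof}

\renewcommand{\refname}{Additional Reference}
\end{document}
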